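# Large Margin Gaussian Classification When Every Class Is a Person

Claude

*Autonomous unpublished manuscript*

**Abstract.** In speaker and face recognition, all the training instances of a class belong to one individual, so hiding a single instance does not hide that individual. We ask how well a large margin Gaussian classifier can be trained when the parameters given to all other classes must be differentially private with respect to the entire data of any one class. For the Huber loss with a strongly convex regularizer, $C$ classes and fixed dimension $d\ge2$, we show that the optimal excess risk is $(\epsilon C)^{-1-3/(d+1)}$ up to logarithmic factors. The upper bound is attained in polynomial time under pure differential privacy. The lower bound holds for all sufficiently small regularization parameters, even under approximate privacy.

## 1 Introduction

A classifier that recognizes people has one class for each person. Gaussian classifiers suit this use because every class has its own parameters, which can stay with their owner. If each Gaussian is fitted to its owner's data alone, nothing leaks between people. Discriminative training gives up this protection, since it shapes each class ellipsoid using the instances of all the other classes.

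Pathak and Raj [1] studied private training of the large margin Gaussian classifier of Sha and Saul [2]. Their unit of privacy is one training instance, and their excess risk bound grows with the number of classes $C$. When the unit of privacy is a whole class, $C$ takes the place of the sample size. However, the number of parameters also grows with $C$, every pair of classes interacts, and there is no small shared model to privatize.

In this paper we determine the cost of privacy in this setting. With the loss averaged over pairs of classes, the optimal excess risk is

$$\tilde\Theta\Big((\epsilon C)^{-1-\frac{3}{d+1}}\Big).$$

The exponent depends on the data dimension $d$, although each class has about $d^2/2$ parameters. It comes from the points at which the Huber loss changes form. With the logistic loss, the excess risk drops to $\tilde O((\epsilon C)^{-2})$. For $d\ge3$ the large margin loss is therefore polynomially more expensive to privatize, in contrast to the intuition at the end of [1] that margins should confer robustness to perturbation.

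## 2 Differential Privacy

A dataset consists of $C$ empirical distributions $P_1,\dots,P_C$ on the unit ball of $\mathbb R^d$, each formed from any finite number of instances. A mechanism returns a matrix $\Phi_c$ to each class $c$. The matrix $\Phi_y$ must depend strongly on $P_y$ to be useful. We therefore use the joint form [4] of differential privacy [3].

**Definition 1.** A mechanism is *$(\epsilon,\delta)$-class-private* if, for every $y$, all datasets $P,P'$ that differ only in class $y$, and every event $S$,

$$\Pr\big[(\Phi_c)_{c\ne y}\in S\mid P\big]\le e^\epsilon\Pr\big[(\Phi_c)_{c\ne y}\in S\mid P'\big]+\delta .$$

When $\delta=0$ we call it $\epsilon$-class-private.

Thus a person is protected against a coalition of everybody else. We take $\epsilon\le1$ throughout.

We call a mechanism $\mathcal M$ with vector input *$n$-stable* if $\Pr[\mathcal M(\xi)\in S]\le e^{n\|\xi-\xi'\|_1}\Pr[\mathcal M(\xi')\in S]$ for all $\xi,\xi',S$.

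### 2.1 Related Work

Kearns, Pai, Roth and Ullman [4] introduced joint privacy for games in which each of $C$ players affects each other player by $O(1/C)$. They compute approximate correlated equilibria with error of order $C^{-1/2}$, up to other factors. Our algorithm follows the billboard approach of Hsu *et al.* [5]. Jointly private convex programming [6] and personalized learning [7,8] couple users through a limited number of constraints or shared parameters. Private face recognition with identities as classes has been studied experimentally [9]. We know of no minimax rate for a classifier whose classes are the protected individuals.

A natural baseline is to treat each gradient as a batch of statistical queries. The best general pure mechanisms, due to Fitzsimons [10] and Zou [11], then give excess risk $\tilde O((\epsilon C)^{-1})$. We improve this polynomially in every fixed dimension and prove that no further polynomial improvement is possible. Our auxiliary Lemmas 1 and 2 adapt Zou's input smoothing, the selection-only updates of [10], and the relative error scheme of Ghazi *et al.* [12].

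Muthukrishnan and Nikolov [13] used geometric discrepancy for private range counting on a public point set. The square root of our rate appears in the approximation of zonoids [14,15], and Lemma 4 borrows the matching idea of [15]. Lemma 5 follows the discrepancy arguments of [16,17], and Lemma 7 is a correlation argument in the style of [18].

Two further difficulties arise here. The query surfaces are themselves private, since they are the other people's ellipsoids. Also, a hard instance cannot prescribe these surfaces freely, because they must solve the training problem.

## 3 Large Margin Gaussian Classifiers

Put $D=d+1\ge3$, and write $x=(z,1)$ for an instance $z$. A positive semidefinite $D\times D$ matrix $\Phi$ defines the score $q_\Phi(z)=x^T\Phi x$, which is a squared Mahalanobis distance plus an offset. We abbreviate $q_{\Phi_c}$ to $q_c$. The class with the smallest score is predicted.

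For $0<h\le1/2$, the Huber loss $\ell(s)$ equals $0$ for $s\le-h$, $(s+h)^2/4h$ for $|s|\le h$, and $s$ for $s\ge h$. Training minimizes

$$J(\mathbf\Phi)=\frac1{C^2}\sum_y\sum_{c\ne y}\mathbb E_{z\sim P_y}\,\ell\big(1+q_y(z)-q_c(z)\big)+\frac1C\sum_c\Big[\gamma\operatorname{tr}(I_\Phi\Phi_cI_\Phi)+\frac\lambda2\|\Phi_c\|^2\Big]\tag{1}$$

over tuples $\mathbf\Phi$ of positive semidefinite matrices. Here $I_\Phi=\operatorname{diag}(1,\dots,1,0)$, $\gamma\ge0$, $\lambda>0$, and the norm is the Frobenius norm. The first term bounds the average fraction of wrong classes that beat the right one.

This is the objective of [1], normalized and with a ridge term added. The analysis in [1] uses strong convexity, which the trace and the Huber loss do not provide. The ridge term supplies it.

We give tuples the norm $\|\mathbf\Phi\|_C^2=\frac1C\sum_c\|\Phi_c\|^2$. Since $\|xx^T\|\le2$ and $\ell''\le1/2h$, the objective is $\lambda$-strongly convex and $\mu$-smooth in this norm, with $\mu=\lambda+4/h$. Its gradient is $\nabla_cJ=g_c+\gamma I_\Phi+\lambda\Phi_c$, where

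$$g_c=\frac1C\sum_y\Big(\mathbb E_{P_c}\big[\ell'(1+q_c-q_y)\,xx^T\big]-\mathbb E_{P_y}\big[\ell'(1+q_y-q_c)\,xx^T\big]\Big).\tag{2}$$

The minimizer $\mathbf\Phi^*$ is characterized by

$$\nabla_cJ\succeq0,\quad\langle\nabla_cJ,\Phi_c^*\rangle=0,\qquad\text{equivalently}\qquad\lambda\Phi_c^*=[-g_c-\gamma I_\Phi]_+,\tag{3}$$

where $[\cdot]_+$ is the projection onto the positive semidefinite cone. Hence $\lambda\|\Phi_c^*\|^2\le-\langle g_c,\Phi^*_c\rangle\le2\|\Phi_c^*\|$. Each $\Phi^*_c$ therefore lies in $\mathcal K=\{\Phi\succeq0:\|\Phi\|\le2/\lambda\}$.

Implied constants may depend on $d,h,\lambda,\gamma$, and $\tilde O$ also hides powers of $\log(\epsilon C)$.

## 4 Class-Private Large Margin Gaussian Classifiers

Each class runs projected gradient descent on its own matrix. The curator broadcasts only what is needed to evaluate (2).

Consider points $u=(z,t)$ in the box $[-1,1]^d\times[0,2+4/\lambda]$, and define

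$$K(u,\Phi)=(t-q_\Phi(z))_+,\qquad H_\Phi=\{u:t>q_\Phi(z)\}.$$

Given the current matrices, let $Q$ be the uniform distribution on $\Phi_1,\dots,\Phi_C$. Let $P^\pm$ be the law of $(z,1\pm h+q_y(z))$ when $y$ is uniform and $z\sim P_y$. Put

$$G(u)=\mathbb E_{\Phi\sim Q}K(u,\Phi),\qquad F^\pm(\Phi)=\mathbb E_{u\sim P^\pm}\big[K(u,\Phi)\,xx^T\big].$$

Because $\ell'(s)=((s+h)_+-(s-h)_+)/2h$, we have

$$g_c=\frac1{2h}\sum_\pm\pm\Big(\mathbb E_{P_c}\big[G(z,1\pm h+q_c(z))\,xx^T\big]-F^\pm(\Phi_c)\Big).\tag{4}$$

So class $c$ needs only its own data and estimates of $G$ and $F^\pm$.

Set $T=\lceil(\mu/\lambda)\log(\epsilon C)\rceil+1$, $n=\epsilon C/(14T)$ and $\rho=n^{-1/D}$. If $\epsilon C$ is below a suitable constant, we simply output zero. Fix $n^{-2}$-nets $U$ of the box and $V$ of $\mathcal K$, both of size polynomial in $n$. In $Q$, $P^\pm$ and (4), points and matrices are rounded to these nets. Let $\operatorname{sep}(u,v)$ be the $Q$-probability that $H_\Phi$ contains exactly one of $u$ and $v$.

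We use the two $n$-stable mechanisms of Lemma 2, called the *Gaussian release* and the *relative release*. Starting from $\mathbf\Phi=0$, repeat the following steps $T$ times.

1. Publish estimates $\widehat{\operatorname{sep}}$ for all pairs in $U$ by a relative release. Choose a maximal set $U_0\subseteq U$ whose distinct points satisfy $\widehat{\operatorname{sep}}(u,v)+\|u-v\|\ge2\rho$. Let $\pi$ fix $U_0$ and send every other $u$ to a point of $U_0$ for which this inequality fails.

2. Use Lemma 4 to write
$$K_0(u,\Phi):=\mathbf 1[\pi(u)\in H_\Phi]\,(t-q_\Phi(z))=\langle\alpha(u),\beta(\Phi)\rangle .$$
Publish $\mathbb E_Q\,\beta$ and $\mathbb E_{P^\pm}[\alpha\otimes xx^T]$ by three Gaussian releases.

3. Let $K_1=K-K_0$. Publish $\mathbb E_QK_1(u,\cdot)$ for all $u\in U$, and $\mathbb E_{P^\pm}[K_1(\cdot,\Phi)xx^T]$ for all $\Phi\in V$, by three relative releases.

4. Add the contributions of $K_0$ and $K_1$ to estimate $G$ and $F^\pm$. Clip the estimates to a fixed interval containing all possible true values. Each class forms $\hat g_c$ from (4) and updates
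$$\Phi_c\leftarrow\Pi_{\mathcal K}\big(\Phi_c-(\hat g_c+\gamma I_\Phi+\lambda\Phi_c)/\mu\big).$$

The final matrices form the output $\mathbf\Phi^p$. For fixed $d,h,\lambda$, the number of arithmetic and sampling operations is polynomial in the size of the dataset.

## 5 Theoretical Analysis

### 5.1 Proof of Privacy

**Theorem 1.** *The algorithm is $\epsilon$-class-private.*

*Proof.* At all times, $\Phi_c$ is a function of $P_c$ and the published messages. Change class $y$ and fix the earlier messages. Each of $Q,P^+,P^-$ is an average of $C$ distributions, of which only the $y$-th changes. Each therefore moves by at most $2/C$ in $\ell_1$.

The functions being averaged and the noise scales depend only on earlier messages. Every release is thus $(2n/C)$-differentially private, and the $7T$ releases together are $\epsilon$-differentially private. The tuple $(\Phi^p_c)_{c\ne y}$ is a function of these messages and of data that did not change. ∎

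### 5.2 Analysis of Excess Error

**Theorem 2.** *For every dataset,*

$$\mathbb E\,J(\mathbf\Phi^p)\le J(\mathbf\Phi^*)+\tilde O\big((\epsilon C)^{-1-3/(d+1)}\big).$$

*Proof.* We may assume that $n$ is large. Fix a round and condition on the past. The guarantees of Lemma 2 fail with probability $O(n^{-2})$. Because of the clipping, failures contribute $O(n^{-2})$ to the expected squared error, and we now set them aside.

The errors in Step 1 are $\tilde O(n^{-1/2})$, which is at most $\rho$ since $D\ge3$. Distinct points of $U_0$ therefore satisfy $\operatorname{sep}(u,v)+\|u-v\|\ge\rho$, and Lemma 3 gives $|U_0|=\tilde O(n)$. Moreover,

$$\operatorname{sep}(u,\pi(u))+\|u-\pi(u)\|\le3\rho\qquad\text{for all }u\in U.\tag{5}$$

By Lemma 4, $\|\alpha\|^2=\tilde O(1)$ and $\|\beta\|^2=\tilde O(n^{1-3/D})$. At any fixed argument, the noise of Step 2 contributes variance

$$\tilde O\big(\max\|\alpha\|^2\,\max\|\beta\|^2/n^2\big)=\tilde O(n^{-1-3/D})$$

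to the estimate of $G$ or $F^\pm$.

The remainder $K_1(u,\Phi)$ vanishes unless $H_\Phi$ separates $u$ from $\pi(u)$. In that case $t-q_\Phi(z)$ has a zero between these two points, so $|K_1|=O(\rho)$. By (5), $\mathbb E_Q|K_1(u,\cdot)|=O(\rho^2)$ for every $u$. Lemma 2(b) then bounds the squared error of Step 3 by $\tilde O(\rho^3/n)$ for each $G(u)$.

For $F^\pm(\Phi)$, the same lemma gives the bound

$$\tilde O\big(\rho\,\mathbb E_{P^\pm}|K_1(\cdot,\Phi)|/n+\rho^2/n^2\big).$$

Its average over $\Phi\sim Q$ is again $\tilde O(\rho^3/n)$, and this average is all that (4) requires. Rounding changes $g_c$ by $O(n^{-2})$. Since $\rho^3/n=n^{-1-3/D}$, the gradient error $\mathbf e=(\hat g_c-g_c)_c$ satisfies

$$\mathbb E\|\mathbf e\|_C^2=\tilde O(n^{-1-3/D}).\tag{6}$$

An exact projected gradient step fixes $\mathbf\Phi^*$ and contracts distances by $1-\lambda/\mu$. By (6) and Minkowski's inequality, each of the last two iterates has expected squared distance $\tilde O(n^{-1-3/D})$ from $\mathbf\Phi^*$.

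Call these iterates $\mathbf\Phi$ and $\mathbf\Phi^p$. The second minimizes $\langle\nabla J(\mathbf\Phi)+\mathbf e,\cdot\rangle_C+\frac\mu2\|\cdot-\mathbf\Phi\|_C^2$ over $\mathcal K^C$. Smoothness and convexity therefore give, for every $\mathbf\Phi'\in\mathcal K^C$,

$$J(\mathbf\Phi^p)\le J(\mathbf\Phi')+\frac\mu2\|\mathbf\Phi-\mathbf\Phi'\|_C^2+\|\mathbf e\|_C\,\|\mathbf\Phi^p-\mathbf\Phi'\|_C.\tag{7}$$

Take $\mathbf\Phi'=\mathbf\Phi^*$ and apply the Cauchy–Schwarz inequality. ∎

The guarantee extends to new instances from the same people. Suppose that each class supplies at least $k$ independent samples from its own distribution. Let $\tilde J$ be (1) evaluated on those distributions, with minimizer $\tilde{\mathbf\Phi}$.

**Theorem 3.** $\mathbb E\,\tilde J(\mathbf\Phi^p)\le\tilde J(\tilde{\mathbf\Phi})+\tilde O\big((\epsilon C)^{-1-3/(d+1)}\big)+O(1/k).$

*Proof.* Put $\xi=\nabla J(\tilde{\mathbf\Phi})-\nabla\tilde J(\tilde{\mathbf\Phi})$. Each of its blocks is a combination of centered sample averages of bounded terms, so $\mathbb E\|\xi\|_C^2=O(1/k)$. Strong convexity gives $\|\mathbf\Phi^*-\tilde{\mathbf\Phi}\|_C\le\|\xi\|_C/\lambda$.

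The last update is also a gradient step for $\tilde J$, with error at most $\|\mathbf e\|_C+\|\xi\|_C+2\mu\|\mathbf\Phi-\tilde{\mathbf\Phi}\|_C$. Apply (7) to $\tilde J$ with $\mathbf\Phi'=\tilde{\mathbf\Phi}$. ∎

**Proposition 1.** *If $\ell$ is replaced by $\log(1+e^s)$, an $\epsilon$-class-private algorithm has excess risk $\tilde O((\epsilon C)^{-2})$.*

*Proof.* Use the kernel $\ell'(t-q_\Phi(z))$ with the points $(z,1+q_y(z))$. Since $\ell'$ is analytic, this kernel is within $1/n$ on the box of a bounded polynomial in $u$ of degree $O(\log n)$. Expanding in products of Chebyshev polynomials gives a factorization with $\|\alpha\|,\|\beta\|=\tilde O(1)$. Step 2 alone then yields $\mathbb E\|\mathbf e\|_C^2=\tilde O(n^{-2})$, and the rest of the argument is unchanged. ∎

### 5.3 Optimality of the Rate

**Theorem 4.** *For each $d\ge2$ there is $\lambda_0>0$ with the following property. For all $\lambda\in(0,\lambda_0]$, $\gamma\in[0,\lambda_0]$ and $h\in(0,1/2]$, there is $c_0>0$ such that, whenever $\epsilon C\ge1/c_0$ and $\delta\le c_0\epsilon$, every $(\epsilon,\delta)$-class-private mechanism has a dataset on which its output $\hat{\mathbf\Phi}$ satisfies*

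$$\mathbb E\,J(\hat{\mathbf\Phi})\ge J(\mathbf\Phi^*)+c_0(\epsilon C)^{-1-3/(d+1)}.$$

*Proof.* We build a population in which some classes hide secrets near the margin, while the optimal matrices of other classes measure those secrets. Let

$$m=\lceil1/\epsilon\rceil,\qquad M=\lfloor C/8m\rfloor=\Theta(\epsilon C),\qquad s=M^{-1/D}.$$

We first allow real weights on the instances.

*The population.* Put $w^*=(\frac32e_1,\frac12)\in\mathbb R^D$, $z^*=\frac12e_1$ and $\tau^*=\frac35$. At $z^*$ we have $\langle w^*,x\rangle^2(1-\tau^{*2})=1$.

Lemma 5 provides vectors $w_c$ near $w^*$. For $i\le M$, it also provides numbers $\tau_i$ near $\tau^*$ and signed measures $\nu_i$ supported on small clusters near $z^*$. Define

$$\Psi_i(w)=\int\big(\langle w,x\rangle^2-\tau_i^2\langle w^*,x\rangle^2-1\big)_+\,xx^T\,d\nu_i(z),\qquad\psi_i(w)=w^T\Psi_i(w)w.\tag{8}$$

Each class is assigned a vector $w$ and a target matrix $\Phi^0=(1-h)ww^T$. There are four kinds of classes.

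- There are $\lfloor C/8\rfloor$ *probes*, with the vectors $w_c$.
- There are $M$ groups of $m$ *hidden* classes. A class in group $i$ has vector $\tau_iw^*$. It places the measure $\kappa(|\nu_i|+\sigma_i\nu_i)$, of mass $\kappa$, on cluster $i$. The value $\sigma_i\in\{-1,0,1\}$ is its secret.
- Each of the preceding classes has a *mirror* image under $z\mapsto-z$, always with secret $0$.
- The remaining classes, at least $C/2$ in number, are *ballast* and have vector $0$.

All other mass lies in the ball $\|z\|\le1/4$ and does not depend on $\sigma$. Here $\kappa$ is a small constant, and until we fix it no implied constant depends on it.

Write $r_{yc}=1-\ell'(1+q_y-q_c)\in[0,1]$ and $S_c=\mathbb E_{P_c}xx^T$, and let $\bar S$ be the average of the $S_c$. Then (2) becomes

$$g_c=S_c-\bar S+X^\sigma_c(\mathbf\Phi),\qquad X_c^\sigma=\frac1C\sum_y\big(\mathbb E_{P_y}[r_{yc}\,xx^T]-\mathbb E_{P_c}[r_{cy}\,xx^T]\big).$$

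By Lemma 5(i), $S_c$ does not depend on $\sigma$.

Call $\mathbf\Phi$ *near* if every $\Phi_c\succeq0$ is within $1/50$ of $\Phi_c^0$. On the ball $\|z\|\le1/4$ we have $|\langle w^*,x\rangle|\le7/8$. For near $\mathbf\Phi$, all scores on this ball are therefore below $1-h$, and every $r_{yc}$ vanishes there. Only the clusters contribute to $X^\sigma$. Consequently, on the near set, $\|X_c^\sigma\|\le4\kappa$ and $X^\sigma$ is $O(\kappa)$-Lipschitz in $\|\cdot\|_C$.

By Lemma 6, we can choose the mass in the ball so that $\mathbf\Phi^0$ is the minimizer when $\sigma=0$. Let $Z_c$ be the gradient $\nabla_cJ(\mathbf\Phi^0)$ for that dataset.

*The effect of the secrets.* Let $\Delta=X^\sigma(\mathbf\Phi^0)-X^0(\mathbf\Phi^0)$. At $\mathbf\Phi^0$, on the cluster of a hidden class $y$, the function $r_{yc}$ vanishes unless $c$ is a probe. For a probe we have $q_c-q_y\le1+h$, provided that the neighborhoods in Lemma 5 are small. Hence $r_{yc}=(q_c-q_y-1+h)_+/2h$.

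With $\kappa'=\kappa(1-h)/2h$, it follows that

$$\Delta_c=\frac{\kappa'm}C\sum_i\sigma_i\Psi_i(w_c)\quad\text{for a probe},\qquad\Delta_y=-\frac{\kappa'\sigma_i}C\sum_{\text{probes }c}\Psi_i(w_c)\quad\text{for }y\text{ in group }i.$$

All other blocks of $\Delta$ are zero. Draw the $\sigma_i$ independently from the symmetric distribution in Lemma 7. Lemma 5(ii) then gives

$$\mathbb E\|\Delta\|_C^2=O(\kappa^2s^3/M).\tag{9}$$

By (3), the minimizer $\mathbf\Phi^\sigma$ is the fixed point of

$$\mathbf\Phi\mapsto\big(\lambda^{-1}[\bar S-S_c-\gamma I_\Phi-X^\sigma_c(\mathbf\Phi)]_+\big)_c .$$

For small $\kappa$, this map sends the near set into itself and contracts it by a factor $1/2$. Comparing it with the map for $\sigma=0$, we obtain

$$\max_c\|\Phi_c^\sigma-\Phi_c^0\|\le8\kappa/\lambda,\qquad\|\mathbf\Phi^\sigma-\mathbf\Phi^0\|_C\le2\|\Delta\|_C/\lambda.\tag{10}$$

*Reading the probes.* For a probe $c$, define $Y_c(A)=-\langle A,\,Z_c+\lambda(A-\Phi_c^0)\rangle$. This function is $O(1)$-Lipschitz on $\mathcal K$ and does not depend on $\sigma$. The orthogonality condition in (3) says that

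$$Y_c(\Phi_c^\sigma)=\big\langle\Phi_c^\sigma,\ \Delta_c+X_c^\sigma(\mathbf\Phi^\sigma)-X_c^\sigma(\mathbf\Phi^0)\big\rangle.$$

By (10), the right side differs from

$$\langle\Phi_c^0,\Delta_c\rangle=\frac{(1-h)\kappa'm}C\sum_i\sigma_i\psi_i(w_c)$$

by $O(\kappa)\|\Delta\|_C$ in root mean square over the probes.

Now put $\hat f_c=C\,Y_c(\Pi_{\mathcal K}\hat\Phi_c)/((1-h)\kappa'm)$. Regard $\hat f$ and the $\psi_i$ as vectors indexed by the probes, with the root mean square norm. Using (9),

$$\mathbb E\Big\|\hat f-\sum_i\sigma_i\psi_i\Big\|^2\le O(M^2/\kappa^2)\,\mathbb E\|\hat{\mathbf\Phi}-\mathbf\Phi^\sigma\|_C^2+O(\kappa^2Ms^3).\tag{11}$$

Changing one secret changes $m$ classes, none of which is a probe. By group privacy, $\hat f$ is $(2,\,2e^2\delta/\epsilon)$-differentially private in $\sigma$. Lemma 5(iii) lets us apply Lemma 7 to the vectors $s^{-3/2}\psi_i$. The left side of (11) is therefore $\Omega(Ms^3)$.

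Fix $\kappa$ small enough to absorb the last term of (11). Then

$$\mathbb E\|\hat{\mathbf\Phi}-\mathbf\Phi^\sigma\|_C^2=\Omega(s^3/M)=\Omega(M^{-1-3/D}).$$

Each class uses at most three finitely supported distributions, and we may replace them by arbitrarily close empirical distributions. This preserves adjacency and moves the minimizers arbitrarily little. The theorem now follows from $J(\hat{\mathbf\Phi})-J(\mathbf\Phi^*)\ge\frac\lambda2\|\hat{\mathbf\Phi}-\mathbf\Phi^*\|_C^2$. ∎

A method that fits each class from its own data alone is $0$-class-private. Taking $\epsilon=1/(c_0C)$ shows that its worst-case excess risk stays bounded away from zero as $C$ grows.

Some restriction on $\lambda$ is necessary in Theorem 4. For $\lambda\ge8$, every score on $\mathcal K$ is at most $1-h$, so the classes interact only through the mean $\bar S$.

## 6 Conclusion

Discriminative training of Gaussian classifiers is possible when each class is a protected individual, and its cost falls as more people take part. We determined that cost up to logarithmic factors in fixed dimension. The exponent is the same for pure and approximate privacy.

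Our constants can grow exponentially with $d$, and our hard datasets use many instances per class. We leave open the sharp dependence on $d$, as well as the optimal rates for the unsmoothed hinge loss and for $\lambda=0$.

## Appendix

The first lemma is a variant of the smoothing principle in [11], which treats the case $b_i=0$.

**Lemma 1.** *Let $p_\xi(\omega)$, for $\xi\in\mathbb R^N$, be bounded positive probability densities that are smooth in $\xi$. Suppose that, along coordinate $i$, the function $f=\log p_\xi(\omega)$ satisfies $f''\ge b_if'-A$, where $A=n^2/(16L)$ and the constants $b_i$ satisfy $|b_i|\le n/(4L)$. Let $w=4L/n$, and draw $v\in\mathbb Z^N$ with probability proportional to $e^{-L\|v\|_1}$. Then sampling from $p_{\xi+wv}$ is $n$-stable, and $\Pr[v\ne0]\le2Ne^{-L}$.*

*Proof.* Restrict $f$ to a line $\xi+te_i$. Put $\phi(t)=\int_0^te^{b_ir}dr$ and $\chi(t)=\int_0^t\phi$. Since $\chi''-b_i\chi'=1$, the function $f+A\chi$ is a convex function of $\phi$. For $0\le t\le w$ and $\theta=\phi(t)/\phi(w)$, this gives

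$$f(t)\le(1-\theta)f(0)+\theta\big(f(w)+A\chi(w)\big).$$

As $|b_i|w\le1$, we have $\theta\le2t/w$ and $A\chi(w)\le Aw^2=L$.

Let $\bar p_\xi=\mathbb E_v\,p_{\xi+wv}$. Shifting $v$ shows that $\bar p_{\xi+we_i}\le e^L\bar p_\xi$. By Hölder's inequality,

$$\bar p_{\xi+te_i}\le\bar p_\xi^{\,1-\theta}\,\bar p_{\xi+we_i}^{\,\theta}\,e^{\theta L}\le e^{nt}\bar p_\xi .$$

The direction $-e_i$ is handled in the same way, with $-b_i$. Chaining these steps proves stability. The last claim is a union bound. ∎

**Lemma 2.** *Let $P$ be a distribution on $N$ points. There are polynomial-time $n$-stable mechanisms with the following guarantees, each of which fails with probability $O(n^{-2})$. Here $\tilde O$ hides powers of $\log(nNk)$.*

*(a) Gaussian release. Given vectors $a_u$ of norm at most $B$, it outputs $\mathbb E_Pa$ plus independent centered Gaussian noise of variance $\tilde O(B^2/n^2)$ in each coordinate.*

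*(b) Relative release. Given $k$ functions bounded by $B$, it estimates every $\mathbb E_Pa$ with squared error $\tilde O(B\,\mathbb E_P|a|/n+B^2/n^2)$.*

*Proof.* (a) Apply Lemma 1 to the Gaussian mechanism, with $L=\log(2Nn^2)$, $b_i=0$ and variance $16LB^2/n^2$.

(b) By scaling and taking positive and negative parts, we may assume that the functions take values in $[0,1]$. We may also assume that $n$ is large.

For each $\zeta\in[n^{-1/2},1/4]$ we construct a $2n$-stable mechanism that returns an interval for each $a$. With probability $1-O(n^{-3})$, every interval contains $\mathbb E_Pa$ and has length $O(\zeta\,\mathbb E_Pa)+\tilde O(1/\zeta n)$. This suffices: run the mechanism for all dyadic $\zeta$, with $n$ reduced by a logarithmic factor, and output a point common to the intervals.

*Construction.* Put $m=\lceil\log_2n\rceil$, $R=8\zeta^{-2}\log(nN)$ and $L=\log(4Nn^3)$. Define

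$$b=\min\Big\{\frac n{4L},\frac n{\sqrt{16Lm(R+1)}}\Big\},\qquad T_0=\lceil4mn\log(nN)\rceil+1,\qquad\theta=\frac{\log((2km+1)T_0n^3)}b .$$

Then $1/\zeta n\le\theta=\tilde O(1/\zeta n)$.

Every point $u$ has a layer, initially $1$, a weight $\hat P_u$, initially $1/nN$, and a charge, initially $0$. Write $a_j$ for the restriction of $a$ to the current layer $j\le m$. The input is a pair $(\xi^+,\xi^-)$, obtained by smoothing $(P,P)$ as in Lemma 1.

For at most $T_0$ steps, choose an option with probability proportional to $\exp(b\cdot\text{score})$. The option *stop* has score $0$. The options $(a,j,+)$ and $(a,j,-)$ have the respective scores

$$\langle a_j,\xi^+\rangle-(1+2\zeta)\langle a_j,\hat P\rangle-2\theta,\qquad(1-2\zeta)\langle a_j,\hat P\rangle-\langle a_j,\xi^-\rangle-2\theta .$$

Choosing $(a,j,\pm)$ multiplies $\hat P_u$ by $e^{\pm\zeta a_j(u)}$ and adds $a_j(u)$ to the charge of $u$. A point whose charge reaches $R$ moves to the next layer, and its weight and charge are reset. Points in layer $m+1$ are discarded.

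*Stability.* Fix a transcript, and let $f$ be its log probability as a function of $\xi_u^\pm$. At step $t$, let $\varphi_t$ equal $a_j(u)$ on the options $(a,j,\pm)$ of that sign, and zero on all other options. Let $\mathbb E_t$ denote the average over the options at that step. The realized values satisfy $\sum_t\varphi_t\le m(R+1)$. Hence

$$f'=\pm b\sum_t(\varphi_t-\mathbb E_t\varphi_t),\qquad f''=-b^2\sum_t\operatorname{Var}_t\varphi_t\ge-b^2\sum_t\mathbb E_t\varphi_t\ge\pm bf'-b^2m(R+1).$$

Lemma 1 applies, so the mechanism is $2n$-stable in $P$.

*Accuracy.* With probability $1-O(n^{-3})$, we have $\xi^\pm=P$ and every chosen score is within $\theta$ of the maximum. Fix such a run, and let $W_j$ be the set of points that ever enter layer $j$. Consider the nonnegative potential

$$\sum_{u\in W_j}\big(P_u\log(P_u/\hat P_u)-P_u+\hat P_u\big).$$

It is computed from the layer-$j$ weights, which are held constant before a point enters the layer and after it leaves. Its initial value is at most $P(W_j)\log(nN)+1/n$.

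Write $p=\langle a_j,P\rangle$ and $\hat p=\langle a_j,\hat P\rangle$. The two kinds of update behave as follows.

- A positive update has $p\ge(1+2\zeta)\hat p+\theta$, and changes the potential by at most $-\zeta p+(\zeta+\zeta^2)\hat p$.
- A negative update has $(1-2\zeta)\hat p\ge p+\theta$, and changes the potential by at most $\zeta p-(\zeta-\zeta^2/2)\hat p$.

In both cases the potential falls by at least $(\zeta^2p+\zeta\theta)/2$. Each layer therefore has at most $4n\log(nN)$ updates, so *stop* is eventually chosen.

The values $p$ of the updates in layer $j$ sum to at least $R\,P(W_{j+1})$. Thus $P(W_{j+1})\le P(W_j)/4+1/4n$, and the discarded mass is at most $1/n$.

When *stop* is chosen, all scores are at most $\theta$. Summing over layers, the estimate $\hat a=\sum_j\langle a_j,\hat P\rangle$ satisfies $|\hat a-\mathbb E_Pa|\le2\zeta\hat a+3m\theta+1/n$. This gives the required interval. ∎

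For the next two lemmas, let $\mathcal H$ consist of the sets $H_\Phi$ and the axis-parallel halfspaces. We use two classical facts.

- Any $j$ members of $\mathcal H$ divide $\mathbb R^D$ into $O(j^D)$ membership classes [19].
- For a finite family with this property, any $M$ points have a spanning path of which each member separates the endpoints of $\tilde O(M^{1-1/D})$ edges. Such a path can be found in polynomial time [20].

**Lemma 3.** *If $M$ points of the box satisfy $\operatorname{sep}(u,v)+\|u-v\|\ge\rho$ pairwise, then $M=\tilde O(\rho^{-D})$.*

*Proof.* Draw either $H_\Phi$ with $\Phi\sim Q$ or a uniformly random axis-parallel halfspace cutting the box, each with probability $1/2$. This separates any given pair with probability $\Omega(\rho)$. Hence some $j=O(\rho^{-1}\log M)$ such sets separate all pairs, and $M=O(j^D)$. ∎

**Lemma 4.** *Given $\pi:U\to U_0$ with $|U_0|=M$, one can compute in polynomial time a factorization $K_0=\langle\alpha,\beta\rangle$ on $U\times V$. If $\|u-\pi(u)\|=\tilde O(M^{-1/D})$ for all $u$, then $\|\alpha\|^2=\tilde O(1)$ and $\|\beta\|^2=\tilde O(M^{1-3/D})$.*

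*Proof.* We build a rooted tree on $U_0$ in stages. Suppose that $M_i\ge2$ points remain, and put $s_i=M_i^{-1/D}$. Take a spanning path as above. Integrating the crossing bound over the axis-parallel halfspaces shows that its total length is $\tilde O(M_is_i)$.

Take alternate edges and keep the shorter half. This gives at least $M_i/6$ disjoint edges, each of length $\tilde O(s_i)$. From each such edge, remove one endpoint $v$ and make the other endpoint $v'$ its parent. After $O(\log M)$ stages only a root $o$ remains.

Telescoping along the path from $\pi(u)$ to the root gives

$$\mathbf 1_{H_\Phi}(\pi(u))=\mathbf 1_{H_\Phi}(o)+\sum_{(v,v')}\big(\mathbf 1_{H_\Phi}(v)-\mathbf 1_{H_\Phi}(v')\big).$$

Multiply this identity by the quadratic polynomial $t-q_\Phi(z)$. The root term factors with bounded norms.

Give each edge $(v,v')$ of stage $i$ its own block of coordinates, as follows.

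- In this block, $\alpha(u)$ lists the monomials of degree at most two in $(u-v)/s_i$ if the edge lies on the path of $u$. Otherwise it is zero.
- The block of $\beta(\Phi)$ lists the coefficients of $t-q_\Phi(z)$ in these monomials, multiplied by $\mathbf 1_{H_\Phi}(v)-\mathbf 1_{H_\Phi}(v')$.

A path uses at most one edge per stage, and on such an edge $\|u-v\|=\tilde O(s_i)$. Thus $\|\alpha\|^2=\tilde O(1)$.

A block of $\beta(\Phi)$ is nonzero only if $H_\Phi$ separates its edge. In that case the polynomial vanishes somewhere on the edge, so all its coefficients are $\tilde O(s_i)$. Stage $i$ therefore contributes $\tilde O(M_i^{1-1/D}s_i^2)=\tilde O(M_i^{1-3/D})$ to $\|\beta\|^2$. Sum over the stages, using $D\ge3$. ∎

**Lemma 5.** *Fix a sufficiently small ball $W$ around $w^*$, and then a sufficiently small neighborhood of $(z^*,\tau^*)$. Let $M$ be large, $C\ge8M$ and $s=M^{-1/D}$. There are $M$ pairs $(z_i,\tau_i)$ in this neighborhood, signed measures $\nu_i$ of total variation one with finite support within $O(s)$ of $z_i$, and $\lfloor C/8\rfloor$ vectors $w_c\in W$, such that the functions (8) have the following properties.*

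*(i) Each $\nu_i$ annihilates all polynomials of degree at most four.*

*(ii) $\sum_i\|\Psi_i(w)\|^2=O(Ms^3)$ for all $w\in W$, and $\sum_i\|\frac1C\sum_c\Psi_i(w_c)\|^2=O(Ms^3/C)$.*

*(iii) The Gram matrix $\Gamma$ of the vectors $(\psi_i(w_c))_c$, in the root mean square norm, satisfies $\operatorname{tr}\Gamma=\Omega(Ms^3)$ and $\|\Gamma\|^2=O(Ms^6)$.*

*Proof.* Put $t(z,\tau)=1+\tau^2\langle w^*,x\rangle^2$ and $a(z,\tau)=x/\sqrt t$. The map $a$ is a local diffeomorphism at $(z^*,\tau^*)$. At that point $\langle w^*,a\rangle=1$ and $\partial_{z_1}\langle w^*,a\rangle>0$. In these terms,

$$\psi_i(w)=\int t^2\,\varphi(\langle w,a\rangle)\,d\nu_i,\qquad\varphi(r)=r^2(r^2-1)_+,$$

where $t$ and $a$ are evaluated at $\tau=\tau_i$.

Choose the pairs $(z_i,\tau_i)$ at mutual distances $\Omega(s)$. Let cluster $i$ consist of the points $z_i+jse_1$ for $1\le j\le p$. Write $\mathbb E_w$ for the average over $W$. We require $\nu_i$ to satisfy three sets of conditions:

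- property (i);
- it annihilates $t^2$ times every polynomial in $a$ of degree at most $D+9$;
- $\mathbb E_w\Psi_i(w)=0$.

These are a bounded number of homogeneous linear conditions. They have a nonzero solution for a suitable $p=p(d)$, which we normalize to total variation one.

*Size.* If the hyperplane $\langle w,a\rangle=1$ does not split the image of cluster $i$, the integrand in (8) agrees on the cluster with a polynomial of degree at most four. In that case $\Psi_i(w)=0$. Otherwise $\|\Psi_i(w)\|=O(s)$. A slab of width $O(s)$ meets $O(Ms)$ clusters, which proves the first bound in (ii).

*Lower bound.* Some point of cluster $i$ has weight at least $1/p$ in absolute value. On each line through the origin that passes close to $w^*$, the derivative of $\psi_i$ jumps by $\Omega(1)$ at the position where $\langle w,a\rangle=1$ for this point. The other jumps are at distance $\Omega(s)$, and the second derivative is bounded between jumps.

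On one side of the jump, the slope therefore has magnitude $\Omega(1)$ over an interval of length $\Omega(s)$. Integrating over these lines gives

$$\mathbb E_w\psi_i^2=\Omega(s^3).\tag{12}$$

*Near orthogonality.* We claim that, for all real coefficients $\sigma_i$,

$$\mathbb E_w\Big(\sum_i\sigma_i\psi_i\Big)^2=O(s^3)\sum_i\sigma_i^2.\tag{13}$$

Let $\bar\nu_i$ be the image of $t^2\nu_i$ under $a$, and put $\bar\nu=\sum_i\sigma_i\bar\nu_i$. For $r>0$, the function $\varphi(r)$ is a linear combination of the functions $(r-1)_+^j$ with $1\le j\le4$.

Write $w=\omega/r$ with $\|\omega\|=1$. On $W$, the number $r$ is bounded above and below, and $(\omega,r)$ has a bounded density. It therefore suffices to bound, for each $j$,

$$\int_{S^{D-1}}\!\int_{\mathbb R}\Big(\int(\langle\omega,a\rangle-r)_+^j\,d\bar\nu(a)\Big)^2dr\,d\omega=c_{j,D}\iint\|a-a'\|^{2j+1}\,d\bar\nu(a)\,d\bar\nu(a').$$

To verify this identity, fix $\omega$. The innermost integral on the left has compact support in $r$, by the moment conditions. Its derivative of order $j+1$ is a multiple of the projection of $\bar\nu$ onto $\omega$. The derivative of order $2j+2$ of $|r|^{2j+1}$ is a multiple of the point mass at zero. Integration by parts, followed by averaging over $\omega$, gives the identity.

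On the right side, a pair of clusters at distance $O(s)$ has coefficient $O(s^3)$. For a pair at distance $ks$ with $k$ large, Taylor's theorem and the moment conditions bound the coefficient by

$$O\big(s^{D+10}(ks)^{2j-D-9}\big)=O(s^3k^{-D-1}).$$

There are $O(k^D)$ clusters within distance $ks$ of a given one. Every row of this quadratic form thus has absolute sum $O(s^3)$, which proves (13).

*Choice of probes.* Draw the $w_c$ independently and uniformly from $W$. Then $\operatorname{tr}\Gamma$ is an average of independent variables of size $O(Ms^3)$, and by (12) its mean is $\Omega(Ms^3)$. By (13),

$$\mathbb E\|\Gamma\|^2\le\|\mathbb E\Gamma\|^2+O(M^2s^6/C)=O(Ms^6).$$

Since $\mathbb E_w\Psi_i=0$, the second bound in (ii) holds in expectation. The inequalities of Chebyshev and Markov now give one sample that satisfies all the claims. ∎

**Lemma 6.** *In the population of Theorem 4, suppose that $\lambda,\gamma\le\lambda_0(d)$ and that $\kappa$ is small. The mass in the ball $\|z\|\le1/4$ can be chosen with finite support so that $\mathbf\Phi^0$ is the minimizer when $\sigma=0$.*

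*Proof.* The matrices $X_c=X_c^0(\mathbf\Phi^0)$ depend only on the clusters. They sum to zero, vanish for the ballast, and respect the mirror symmetry.

A class outside the ballast has a vector $w=(w',w_D)$ with $1/4\le w_D\le\|w'\|/2$. For small $\kappa$, the corner entry $\zeta_c=(\lambda\Phi_c^0+X_c)_{DD}$ lies in $[0,\,2\lambda(1-h)w_D^2]$. Put

$$v=\big(-w_Dw'/\|w'\|^2,\ 1\big),\qquad Z_c=\zeta_c\,vv^T.$$

Then $Z_c\succeq0$ and $Z_cw=0$. The upper left block of $\lambda\Phi^0_c-Z_c$ is positive semidefinite, because $2w_D^4\le\|w'\|^4$.

Give the ballast classes a common matrix $Z_c=Z$, chosen so that $\sum_cZ_c=C\gamma I_\Phi+\lambda\sum_c\Phi_c^0$. The corner entry of $Z$ vanishes because $\sum_cX_c=0$. The rest of its last row vanishes by mirror symmetry. Its upper left block is positive semidefinite by the previous paragraph. Hence $Z\succeq0$.

The matrices $B_c=Z_c-\lambda\Phi_c^0-\gamma I_\Phi-X_c$ have zero corner entry and sum to zero. Their norms are at most $\lambda+\gamma+\kappa$ times a constant that depends only on $d$.

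Let $S^0$ be the average of $xx^T$ over the ball $\|z\|\le1/4$. Among symmetric matrices with corner entry one, $S^0$ is interior to the convex hull of the matrices $xx^T$ from this ball. We can therefore arrange that $S_c=S^0+B_c$ for every $c$. Then $\bar S=S^0$ and $\nabla_cJ(\mathbf\Phi^0)=Z_c$, so (3) holds. ∎

**Lemma 7.** *Let $\psi_1,\dots,\psi_M$ be Euclidean vectors whose Gram matrix satisfies $\operatorname{tr}\Gamma\ge c_1M$ and $\|\Gamma\|^2\le c_2M$. There is $\eta\in(0,1/2]$, depending only on $c_1$ and $c_2$, with the following property. Let the $\sigma_i$ be independent, equal to $\pm1$ with probability $\eta/2$ each and to $0$ otherwise. If $\hat f$ is $(2,\eta)$-differentially private in $\sigma$, then*

$$\mathbb E\Big\|\hat f-\sum_i\sigma_i\psi_i\Big\|^2\ge\eta c_1M/4.$$

*Proof.* Put $B=2c_2/c_1$. The eigenvalues of $\sum_i\psi_i\psi_i^T$ that exceed $B$ sum to at most $c_1M/2$. After projecting away from their eigenspaces, we may assume that

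$$\sum_i\|\psi_i\|^2\ge c_1M/2,\qquad\sum_i\langle v,\psi_i\rangle^2\le B\|v\|^2\quad\text{for all }v.$$

We may also assume that $\mathbb E\|\hat f\|^2$ is finite.

Let $A_i=\langle\hat f,\psi_i\rangle$, and write $\mathbb E_\pm$ and $\mathbb E_0$ for expectations conditioned on the value of $\sigma_i$. Privacy and the Cauchy–Schwarz inequality give

$$\mathbb E_\pm|A_i|\le e^2\,\mathbb E_0|A_i|+\sqrt{\eta\,\mathbb E_\pm A_i^2}\le(e^2+1)\sqrt{2\,\mathbb EA_i^2}\le12\sqrt{\mathbb EA_i^2}.$$

With $f=\sum_i\sigma_i\psi_i$, it follows that

$$\mathbb E\langle\hat f,f\rangle\le12\eta\sum_i\sqrt{\mathbb EA_i^2}\le12\eta\sqrt{MB\,\mathbb E\|\hat f\|^2}.$$

Since $\mathbb E\|f\|^2\ge\eta c_1M/2$, completing the square gives

$$\mathbb E\|\hat f-f\|^2\ge\eta c_1M/2-144\eta^2BM.$$

Take $\eta=\min\{1/2,\ c_1/(576B)\}$. ∎
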